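\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\title{Sharp efficiency bounds for inverse covariance estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\maketitle

\begin{abstract}
Eldan proved that with $n<d/3$ samples of a $d$-dimensional Gaussian vector, the rank of the conditional covariance of two coordinates, given all the others, cannot be found with probability above $0.9$. We show that the optimal probability is $1/3$ for all $n\le d-2$, is $1/2$ for $n=d-1$, and is $1$ for $n\ge d$. Our main result is a quantitative version for invertible matrices. If the spectrum of the covariance lies in $[1/\kappa,1]$, the minimax error for the conditional correlation is $1/\cosh\Lambda+o(1)$, with an explicit $\Lambda=\Lambda(n,d,\kappa)$, whenever $\kappa$ and $d-n$ tend to infinity. In particular, for $\log^2d\ll\kappa\ll d$, the number of samples needed for a fixed accuracy is $d-(c+o(1))\frac d\kappa\log^2\frac d\kappa$, with an explicit constant $c$.
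\end{abstract}

\section{Introduction}

Let $X$ be an $n\times d$ matrix whose rows are independent centered Gaussian vectors with an unknown covariance $A$. When $A$ is invertible, the correlation of the first two coordinates, conditioned on the remaining ones, is
\[
\rho(A)=-\frac{(A^{-1})_{1,2}}{\sqrt{(A^{-1})_{1,1}(A^{-1})_{2,2}}}.
\]
This number measures the strength of an edge in a graphical model. For $n<d$ the empirical covariance matrix has no inverse, and we ask how much can still be learned about this conditional dependence.

To include singular matrices, let $E=\mathrm{span}\{e_1,\dots,e_k\}$, let $B_d$ be the Euclidean unit ball, and let $C_E(A)$ be the covariance of the uniform measure on $A^{1/2}B_d\cap E$. Its rank is $\dim(E\cap\mathrm{range}\,A)$. For $k=2$ and invertible $A$, its correlation coefficient is $\rho(A)$. Eldan \cite{El} showed that for $k=2$ and $n<d/3$, no function of $X$ equals $\rank C_E(A)$ with probability above $0.9$ for every positive semi-definite $A$. Our first result gives the exact value of this problem.

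\begin{theorem}\label{thm:rank}
For all $1\le k\le d$ and $1\le n\le d$,
\[
\sup_F\ \inf_{A\succeq0}\ \PP_A\big(F(X)=\rank C_E(A)\big)=\frac1{1+\min\{k,d-n\}},
\]
where $F$ ranges over all, possibly randomized, decision rules.
\end{theorem}

So for $k=2$, a blind guess remains optimal up to $n=d-2$. The proof is elementary and, like the one in \cite{El}, uses singular matrices. This leaves open how close to singular $A$ must be for the obstruction to appear, which is our main question. Define
\[
\Err(n,d,\kappa)=\inf_F\ \sup_{\kappa^{-1}I\preceq A\preceq I}\EE_A|F(X)-\rho(A)|.
\]
The rule $F=0$ gives $\Err\le1$. Let $M(x,y)$ denote the arithmetic-geometric mean, and for $1\le n<d$ put
\[
\Lambda=\Lambda(n,d,\kappa)=\frac2\pi\cdot\frac{M(\sqrt n,\sqrt d)\,\log(d-n)}{\sqrt{\kappa\,(d-n)}}.
\]

\begin{theorem}\label{thm:main}
As $\min\{\kappa,d-n\}\to\infty$, with no other restriction on $n,d,\kappa$,
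\[
\Err(n,d,\kappa)=\frac1{\cosh\Lambda}+o(1).
\]
\end{theorem}

In this limit, $\rho(A)$ can be estimated consistently if and only if $\Lambda\to\infty$. If $\Lambda\to0$, even a correlation close to $1$ cannot be distinguished from one close to $-1$. For example, this happens with $n=0.999d$ as soon as $\kappa\gg\log^2d$. Solving for $n$ gives the sample complexity.

\begin{corollary}\label{cor}
Fix $0<\eps<1$, and define $\Lambda_\eps>0$ by $\cosh\Lambda_\eps=1/\eps$. Let $n^*$ be the least $n$ with $\Err(n,d,\kappa)\le\eps$. As $d\to\infty$:
\begin{enumerate}
\item[(i)] if $1\ll\kappa\ll\log^2d$, then $\log(d/n^*)\sim 2\log d/(\Lambda_\eps\sqrt\kappa)$;
\item[(ii)] if $\kappa\sim c\log^2d$ with $c>0$, then $n^*/d$ tends to the unique $\gamma\in(0,1)$ with $2M(\sqrt\gamma,1)=\pi\Lambda_\eps\sqrt{c(1-\gamma)}$;
\item[(iii)] if $\log^2d\ll\kappa\ll d$, then $\displaystyle d-n^*\sim\frac4{\pi^2\Lambda_\eps^2}\,\frac d\kappa\log^2\frac d\kappa$;
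\item[(iv)] if $\kappa\ge cd$ with $c>0$, then $n^*=d+O(1)$.
\end{enumerate}
\end{corollary}

Both impossibility proofs follow \cite{El} in comparing mixtures over random covariance matrices. For Theorem \ref{thm:main} we take $A^{-1}=I+VV^T$, with a law for $V$ that cancels the determinant in the Gaussian density. Under the mixture, the first two columns of $X$ are then exactly Gaussian given the others, and their covariance is a rational function of the Gram matrix of those other columns. Choosing this function well is an extremal problem solved by Zolotarev. For the opposite bound we estimate $(A+t)^{-1}$ at complex points $t$, with relative error about $(d-n)^{-1/2}$, and continue analytically to $t=0$.

Several works since \cite{El} treat the related problem of regression with an unknown design covariance. Verzelen and Gassiat \cite{VG} show that the proportion of explained variance cannot be estimated consistently when $d$ is polynomially larger than $n$. Kong and Valiant \cite{KV} estimate it to a fixed accuracy from $o(d)$ samples by polynomial approximation when $\kappa$ is bounded, and prove corresponding lower bounds. Without assumptions they prove a lower bound of $cd$ samples, for some constant $c$. Lundborg, Shah and Peters \cite[Appendix A.1]{LSP} show that Gaussian conditional independence tests lose their power when $n$ is fixed and $d\to\infty$. Hong, Li and Pan \cite{HLP} estimate $u^TA^{-1}u$ consistently when $\kappa$ is bounded and $d/n$ converges.

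The closest result is due to Lu \cite{Lu}. For fixed $\kappa$, and $d/n$ bounded away from $1$ and $\infty$, he finds that the minimax squared error of a regression coefficient has order $n^{-\alpha}$, where $\alpha$ is given by elliptic integrals. The design of our estimator is that of \cite{Lu}: empirically calibrated resolvents are integrated along a contour against the cosine of an elliptic integral. In his regime the error always tends to zero. Theorem \ref{thm:main} describes the transition at which estimation breaks down. It lets $\kappa$ grow at any speed, lets $n/d$ tend to $0$ or to $1$, and gives the limiting error itself rather than its order. For this we need a lower bound that loses no constant factor, and a resolvent estimate that is free of $\kappa$ and holds however slowly $d-n$ grows.

\section{Proof of Theorem \ref{thm:rank}}

Put $m=\min\{k,d-n\}$ and let $U$ be the span of the samples. Almost surely $U\subseteq\mathrm{range}\,A$, with equality if $\dim U<n$. Hence $U$ has codimension at most $d-n$ in the range of $A$, and
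\[
\rank C_E(A)-\dim(U\cap E)\in\{0,1,\dots,m\}.
\]
A uniform guess among these values succeeds with probability $1/(m+1)$.

For the converse we may assume that $m\ge1$ and $n=d-m$, since extra samples can be ignored. We use the standard device of a diffuse prior on regression coefficients. Let $\Theta$ be an $m\times n$ standard Gaussian matrix. For $0\le j\le m$, let $\Pi_j$ be the projection of $\RR^m$ onto its first $j$ coordinates. Given $\Theta$, let $A_j$ be the covariance of
\[
(\Theta y+\eps\,\Pi_j\xi,\ y)\in\RR^m\times\RR^n,
\]
where $y,\xi$ are independent standard Gaussian vectors and $\eps>0$. Since $m\le k$, this vector lies in $E$ exactly when the last $d-k$ coordinates of $y$ vanish. Thus $\rank C_E(A_j)=k-m+j$.

Let $\mu_j$ be the law of $X$ under $A_j$, averaged over $\Theta$. The last $n$ columns of $X$ form a standard Gaussian matrix $Y$, which is almost surely invertible. Given $Y$, the first $m$ columns are independent centered Gaussian vectors with covariances $YY^T+\eps^2\mathbf 1_{\{i\le j\}}I$, $1\le i\le m$. By Scheff\'e's lemma, all the $\mu_j$ converge in total variation to the same law as $\eps\to0$. So for every $F$,
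\[
\sum_{j=0}^m\mu_j(F=k-m+j)\le1+o(1),
\]
and the worst-case probability of success is at most $1/(m+1)$. \qed

\section{Proof of Theorem \ref{thm:main}: the lower bound}\label{sec:lower}

From now on $k=2$ and $m=d-n$, and $C$ denotes absolute constants. Let
\[
K(x)=\int_0^{\pi/2}\frac{d\psi}{\sqrt{1-x^2\sin^2\psi}} .
\]
We use Gauss's formula
\begin{equation}\label{gauss}
\int_0^{\pi/2}\frac{d\psi}{\sqrt{x^2\cos^2\psi+y^2\sin^2\psi}}=\frac\pi{2M(x,y)},
\end{equation}
and its consequences $K(x)=\pi/(2M(1+x,1-x))$ and $M(x,1)\sim\pi/(2\log\frac1x)$ as $x\to0$.

It suffices to prove the theorem along sequences with $m,\kappa\to\infty$ and $\Lambda\to\Lambda_0\in[0,\infty]$. Treating the cases $n\le d/2$ and $n>d/2$ separately, we get from the definition of $\Lambda$ that
\begin{equation}\label{regime}
\Lambda_0<\infty\ \Longrightarrow\ \frac{\kappa m}d\to\infty,
\qquad\qquad
\Lambda_0>0\ \Longrightarrow\ \frac dn=m^{o(1)}.
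\end{equation}
In this section we show that $\liminf\Err\ge\sech\Lambda_0$, so we may assume $\Lambda_0<\infty$. Fix $\eps\in(0,1)$, on which the $O(\cdot)$ terms may depend. Put $\eta=m^{-1/4}$, $\lambda_*=(1+\eps)m/\kappa$, and
\[
a=\sqrt{(1-\eta)^2(\sqrt d-\sqrt n)^2+\lambda_*},\qquad
b=\sqrt{(1+\eta)^2(\sqrt d+\sqrt n)^2+\lambda_*}.
\]
Since $\sqrt d-\sqrt n\ge m/(2\sqrt d)$, \eqref{regime} gives $a\sim\sqrt d-\sqrt n$ and $\sqrt{\lambda_*}=o(a)$.

\medskip\noindent\emph{Step 1: a product which is small on $[a,b']$.}
We use the following form of Zolotarev's theorem; see \cite{Wa} for the extremal points and \cite[Corollary 3.2]{BT} for the bound. Let $0<a<b'$, $K=K(a/b')$ and $K'=K(\sqrt{1-a^2/b'^2})$. Let $\mathrm{dn}$ be the Jacobi function of modulus $\sqrt{1-a^2/b'^2}$. For every integer $r_0\ge1$, the points $s_j=b'\,\mathrm{dn}\big(\frac{2j-1}{2r_0}K'\big)\in[a,b']$ satisfy
\[
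\max_{a\le s\le b'}\ \prod_{j=1}^{r_0}\Big|\frac{s_j-s}{s_j+s}\Big|\le2e^{-\pi r_0K/K'}.
\]
Moreover, $K'/K\le\frac2\pi\log(4b'/a)$.

Take $b'=\min\{b,m^2a\}$ and $r_0=\lceil K'\log m/(2\pi K)\rceil$. Append one or two further points $s_j=m^2a$, so that the total number $r$ of points is even. Then $r=O(\log^2m)$, and
\begin{equation}\label{Bsmall}
B(s):=\prod_{j=1}^r\frac{s_j-s}{s_j+s}\quad\text{satisfies}\quad|B|\le2m^{-1/2}\ \text{ on }[a,b'].
\end{equation}
On $[0,K']$ the function $1/(b'\,\mathrm{dn})$ is monotone, takes values in $(0,1/a]$, and has integral $\pi/(2a)$. Comparing the sum with the integral,
\begin{equation}\label{recip}
\sum_{j=1}^r\frac2{s_j}\le\frac{\pi r_0}{aK'}+\frac Ca\le\frac{\log m}{2aK}+\frac Ca .
\end{equation}
Let $x_0=(\sqrt d-\sqrt n)/(\sqrt d+\sqrt n)$. Then
\[
K(x_0)=\frac{\pi(\sqrt d+\sqrt n)}{4M(\sqrt n,\sqrt d)},
\qquad\text{so}\qquad
\Lambda=\frac{\sqrt{m/\kappa}\,\log m}{2(\sqrt d-\sqrt n)K(x_0)}.
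\]
We have $a/b'\ge x_1:=(1-2\eta)x_0$. If $1-x_0^2\ge\sqrt\eta$, comparing the integrands gives $K(x_1)\ge(1+4\sqrt\eta)^{-1/2}K(x_0)$. Otherwise $1-x_1^2\le5\sqrt\eta$, and $K(x_1)\ge(\log m)/C$. In both cases
\[
\frac1K\le\frac{1+o(1)}{K(x_0)}+\frac C{\log m}.
\]
Together with \eqref{recip} and $\sqrt{\lambda_*}=o(a)$, this shows that $B_0=B(\sqrt{\lambda_*})\in(0,1)$ satisfies
\begin{equation}\label{B0}
\log\frac1{B_0}=2\sum_j\artanh\frac{\sqrt{\lambda_*}}{s_j}\le\sqrt{1+\eps}\,\Lambda_0+o(1).
\end{equation}

\medskip\noindent\emph{Step 2: two rational functions.}
Let $Z_+=(1+B)/(1-B)$ and $Z_-=1/Z_+$. These are odd real rational functions of degree $r$, with positive real part in the right half-plane. Their finite poles are therefore on the imaginary axis, and are simple with positive residues (this is Foster's theorem \cite{Fo}). Let $\sigma,\sigma_2,\sigma_3$ be the first three elementary symmetric functions of the $s_j$. Since $r$ is even, at infinity we have
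\[
Z_+(s)=\frac s\sigma+\frac{\sigma\sigma_2-\sigma_3}{\sigma^2s}+O(s^{-3}),\qquad
Z_-(s)=\frac\sigma s+O(s^{-3}).
\]
So each of $Z_+(s)/s-1/\sigma$ and $Z_-(s)/s$ is a sum of $r/2$ terms $c_j/(s^2+\omega_j^2)$, with $\omega_j\ge0$, $c_j>0$ and $\sum c_j\le\sigma$. For $x\ge0$ and $s=\sqrt{x+\lambda_*}$, define
\[
h_+(x)=c\Big(\frac{Z_+(s)}s-\frac1\sigma\Big),\qquad h_-(x)=c\,\frac{Z_-(s)}s,
\]
where $c>0$ is chosen so that $h_+(0)+h_-(0)=1/\eps$. Then, for a partition $J_+\cup J_-$ of $\{1,\dots,r\}$ and some real $\alpha_j$,
\begin{equation}\label{stieltjes}
h_\pm(x)=\sum_{j\in J_\pm}\frac{\alpha_j^2\lambda_j}{x+\lambda_j},\qquad\lambda_j\ge\lambda_*,\qquad\sum_{j=1}^r\alpha_j^2=\frac1\eps.
\end{equation}
Note that $m^2a\le\sigma\le rm^2a$, and that $Z_++Z_-\ge2$ at $s=\sqrt{\lambda_*}$. Hence $c^2=O(\lambda_*)$, and by \eqref{B0},
\begin{equation}\label{rho0}
\rho_0:=\frac{h_+(0)-h_-(0)}{2+h_+(0)+h_-(0)}
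=\frac1{1+2\eps}\cdot\frac{2B_0}{1+B_0^2}+o(1)
\ge\frac{\sech(\sqrt{1+\eps}\,\Lambda_0)}{1+2\eps}-o(1).
\end{equation}
For $a\le s\le b'$ we have \eqref{Bsmall} and $h_+-h_-=\frac cs\frac{4B}{1-B^2}-\frac c\sigma$. For $s>m^2a$ we have $0\le h_\pm\le c\sigma/s^2\le cr/s$. Combining the two,
\begin{equation}\label{hclose}
(h_+(x)-h_-(x))^2\le Cc^2\Big(\frac1{mx}+\frac{r^2}{x+m^4a^2}\Big)
\qquad\text{if }a^2\le x+\lambda_*\le b^2.
\end{equation}

\medskip\noindent\emph{Step 3: the random covariance matrices.}
Let $u_\pm=(e_1\pm e_2)/\sqrt2$. Let $V$ be the $d\times r$ matrix with columns $v_j=\alpha_ju_\pm+w_j$ for $j\in J_\pm$, where $W=(w_1,\dots,w_r)\in(E^\perp)^r$ has density proportional to
\[
\det(I+VV^T)^{-n/2}\exp\Big(-\frac12\sum_j\lambda_j|w_j|^2\Big).
\]
(Tilted priors are also used, for quantum spectrum estimation, in \cite{FOW}.) Put $A=(I+VV^T)^{-1}$, and let $\tilde A$ be its conjugate by the reflection $e_2\mapsto-e_2$. The $E$-block of $A^{-1}$ is $I+h_+(0)u_+u_+^T+h_-(0)u_-u_-^T$. Therefore
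\[
\rho(A)=-\rho_0,\qquad\rho(\tilde A)=\rho_0 .
\]
Draw $X$ with covariance $A$. Write $y_\pm=Xu_\pm$, let $X'$ consist of the last $d-2$ columns of $X$, and put $G=X'X'^T$. The determinants cancel, so the joint density of $(W,X)$ is proportional to
\begin{equation}\label{joint}
\exp\Big(-\frac12\|X\|_{HS}^2-\frac12\sum_\pm\sum_{j\in J_\pm}\big(|\alpha_jy_\pm+X'w_j|^2+\lambda_j|w_j|^2\big)\Big).
\end{equation}
We integrate out $W$, using $\min_w(|\alpha y+X'w|^2+\lambda|w|^2)=\alpha^2\lambda\,y^T(G+\lambda)^{-1}y$. By \eqref{stieltjes}, given $X'$, the vectors $y_+,y_-$ are independent, and
\begin{equation}\label{cond}
y_\pm\sim N\big(0,(I+h_\pm(G))^{-1}\big).
\end{equation}
Replacing $A$ by $\tilde A$ keeps the law of $X'$ and exchanges $y_+$ and $y_-$. The relative entropy of the two conditional laws is
\begin{equation}\label{KL}
\frac12\tr\Big[\frac{(h_+-h_-)^2}{(1+h_+)(1+h_-)}(G)\Big]\le\frac12\tr\big[(h_+-h_-)^2(G)\big].
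\end{equation}

\medskip\noindent\emph{Step 4: the spectrum of $G$.}
Given $W$, the $E^\perp$-block of $A$ lies between $0$ and $I$, and differs from $I$ by a matrix of rank at most $r$. So we can arrange $G_0\preceq G\preceq G_1$, where $G_0,G_1$ are standard $n\times n$ Wishart matrices with $n+\nu$ and $d-2$ degrees of freedom, and $\nu=m-2-r$.

We claim that the spectrum of $G+\lambda_*$ lies in $[a^2,b^2]$ with probability $1-o(1)$. Recall that the expected extreme singular values of an $n\times p$ standard Gaussian matrix, $p\ge n$, lie in $[\sqrt p-\sqrt n,\sqrt p+\sqrt n]$ \cite[Theorem II.13]{DS}. At the upper end, the claim follows by Gaussian concentration. At the lower end we need relative concentration. The square roots $\xi_1<\dots<\xi_n$ of the eigenvalues of $G_0$ have density proportional to
\[
\prod_i\xi_i^\nu e^{-\xi_i^2/2}\prod_{i<j}(\xi_j-\xi_i)(\xi_j+\xi_i)
\]
on the convex set $0<\xi_1<\dots<\xi_n$. Writing this as $e^{-\Psi}$, we have $\nabla^2\Psi\succeq\mathrm{diag}(\nu/\xi_i^2)$. The Brascamp--Lieb inequality \cite{BL}, $\Var f\le\EE\langle(\nabla^2\Psi)^{-1}\nabla f,\nabla f\rangle$, gives $\Var\xi_1\le\EE\xi_1^2/\nu$. Thus $\Var\xi_1\le(\EE\xi_1)^2/(\nu-1)$. Also
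\[
\EE\xi_1\ge\sqrt{n+\nu}-\sqrt n\ge\frac\nu m(\sqrt d-\sqrt n).
\]
As $1-\nu/m=o(\eta)$ and $\eta^2\nu\to\infty$, Chebyshev's inequality proves the claim.

The mean of the inverse Wishart law gives
\begin{equation}\label{trinv}
\EE\tr G^{-1}\le\frac n{\nu-1}=O(d/m)=o(\kappa).
\end{equation}
Now delete $\min\{n,m^3\}$ rows of $G_0$ and the corresponding columns. Interlacing and the same formula give
\[
\EE\tr(G+m^4a^2)^{-1}\le\frac{m^3}{m^4a^2}+\frac n{m^3}=O(d/m^3).
\]
By \eqref{hclose}, the expectation of \eqref{KL} on the event of the claim is $O(\lambda_*d/m^2)=O(d/(\kappa m))=o(1)$. Pinsker's inequality shows that the two mixed laws of $X$ are at total variation distance $o(1)$.

\medskip\noindent\emph{Step 5: the spectrum of $A$.}
Clearly $A\preceq I$. By \eqref{joint}, given $X$, the $w_j$ are independent Gaussian vectors. Their means are $\bar w_j=-\alpha_jX'^T(G+\lambda_j)^{-1}y_\pm$, and their covariances are at most $S=(X'^TX'+\lambda_*)^{-1}$. By \eqref{cond} and \eqref{trinv},
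\[
\EE\|\bar W\|_{HS}^2\le\eps^{-1}\,\EE\tr G^{-1}=o(\kappa).
\]
Let $Z$ be a $(d-2)\times r$ standard Gaussian matrix. Jensen's inequality and the Chevet--Gordon bound \cite[Proposition 10.1]{HMT} give
\[
\EE\big[\|W-\bar W\|\ \big|\ X\big]\le\EE_Z\|S^{1/2}Z\|\le\sqrt{\tr S}+\sqrt{r\|S\|}.
\]
By the Gaussian Poincar\'e inequality, the conditional variance of $\|W-\bar W\|$ is at most $\|S\|$. Now $\tr S\le m/\lambda_*+\tr G^{-1}$ and $r\|S\|\le r/\lambda_*=o(\kappa)$. Since $\|V\|\le\eps^{-1/2}+\|W\|$, with probability $1-o(1)$ we have
\[
\|A^{-1}\|=1+\|V\|^2\le\frac{\kappa}{1+\eps}+o(\kappa)\le\kappa .
\]

Finally, let $F$ be any estimator. We may assume $|F|\le1$. Since $|F+\rho_0|+|F-\rho_0|\ge2\rho_0$, Step 4 shows that its average error under one of the two priors is at least $\rho_0-o(1)$. By Step 5, matrices outside our class contribute $o(1)$ to this average. So $\Err\ge\rho_0-o(1)$, and letting $\eps\to0$ in \eqref{rho0} proves the lower bound. \qed

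\section{Proof of Theorem \ref{thm:main}: the upper bound}\label{sec:upper}

Put $R=\sqrt{d/n}$ and $\mu=m/n=R^2-1$. Note that
\begin{equation}\label{Rm}
R-1\ge1-\frac1R\ge\frac m{2d}.
\end{equation}
We first estimate the resolvent of $A$. The argument is the classical leave-one-out method (see, e.g., \cite{SB}), with all errors measured relative to the number of small eigenvalues of $XX^T$.

\begin{lemma}\label{lem}
Let $0<\theta\le1/16$ and $\theta d\le n<d$. For $t\in\CC$ with
\[
|\im t|\ge\theta|t|,\qquad|1+t|\ge R+\theta|t|,
\]
put $D_0(t)=d|t|/(1+|t|)$. There is a complex symmetric matrix $Q_t=Q_t(X)$, measurable in $(t,X)$, such that for all $0\prec A\preceq I$ and $u\in\RR^d$,
\[
\EE_A\big|u^T\big(Q_t-(A+t)^{-1}\big)u\big|\le C\theta^{-C}D_0(t)^{-1/2}\,u^TA^{-1}u.
\]
\end{lemma}

\begin{proof}
In this proof, $\lesssim$ and $\asymp$ hide factors $C\theta^{-C}$. By conjugation and scaling, assume $\im t>0$ and $u^TA^{-1}u=1$. For $x\ge0$ we have $|x+t|\ge\frac\theta2(x+|t|)$, so $|u^T(A+t)^{-1}u|\lesssim1$. Thus $Q_t=0$ works when $D_0\lesssim1$, and we may assume that $D_0$ exceeds any required quantity $C\theta^{-C}$.

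Let now $G=XX^T$, and put
\[
\tau(\lambda)=\tr(G+\lambda)^{-1},\qquad N(\lambda)=|\lambda|\,\tau(|\lambda|),\qquad P(\lambda)=\lambda(X^TX+\lambda)^{-1}.
\]
Then $\tr P=m+\lambda\tau$. Consider the finitely many solutions of $\tau(\lambda)=1/t$ in
\[
\mathcal C=\{\lambda:\ \im\lambda\ge\theta^6|\lambda|,\ \ |\lambda|\ge\theta^5|t|D_0\}.
\]
If there is none, set $Q_t=0$. Otherwise let $\hat\lambda$ be the lexicographically first one, and set $Q_t=P(\hat\lambda)/t$. In the latter case the error is $\Phi(\hat\lambda)$, where
\[
\Phi(\lambda)=\tau\,u^T\big(P-(I+\tau A)^{-1}\big)u .
\]
This function is holomorphic in the upper half-plane, where $\im\tau<0$. The construction commutes with rotations. So we may take $A=\mathrm{diag}(a_1,\dots,a_d)$, and the columns of $X$ are $\sqrt{a_i}\,z_i$ with independent standard Gaussian $z_i$.

\medskip\noindent\emph{Step 1: a fixed $\lambda\ne0$ with $\im\lambda\ge\theta^7|\lambda|$.}
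For $x\ge0$ we have $|x+\lambda|\asymp x+|\lambda|$. The numbers $1$ and $(x+\lambda)^{-1}$, $x\ge0$, lie in a cone of opening at most $\pi-\theta^7$. So a nonnegative combination of them has modulus $\asymp$ the sum of the moduli of its terms. In particular, $|\lambda\tau|\asymp N$ and $|1+a_i\tau|\asymp1+a_i|\tau|$.

For $J=\{i\}$ or $\{i,j\}$, define $G_J,\tau_J,N_J$ by omitting the columns in $J$, and put $Y_J=\lambda(G_J+\lambda)^{-1}$. Interlacing gives $N\le N_J\le N+|J|$. If $z,z'$ are independent standard Gaussian vectors, then for fixed $G_J$ with $N_J\ge100$,
\begin{equation}\label{moments}
\|z^TY_Jz-\tr Y_J\|_{L^6}+\|z^TY_Jz'\|_{L^6}\lesssim\sqrt{N_J},\qquad
\Big\|\frac1{z^TY_Jz}\Big\|_{L^6}\lesssim\frac1{N_J}.
\end{equation}
The first bound holds because $\|Y_J\|_{HS}^2\lesssim N_J$. For the second, $|z^TY_Jz|\gtrsim\sum p_l\xi_l^2$, with independent standard normal $\xi_l$, $0<p_l\le1$ and $\sum p_l=N_J$. The Laplace transform of this sum is $\prod(1+2xp_l)^{-1/2}\le(1+2x)^{-N_J/2}$. Its negative moments are therefore at most those of a chi-square variable with $N_J$ degrees of freedom.

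Let $q_i=z_i^T(G_i+\lambda)^{-1}z_i$ and $\Delta_i=a_i(\tau-q_i)/(1+a_iq_i)$. Schur complements give, for $i\ne j$,
\begin{equation}\label{schur}
P_{ii}=\frac1{1+a_iq_i}=\frac{1+\Delta_i}{1+a_i\tau},\qquad
P_{ij}=-P_{ii}\,\frac{\sqrt{a_ia_j}\,z_i^TY_{ij}z_j}{\lambda+a_jz_j^TY_{ij}z_j}.
\end{equation}
Also $\tau_i-\tau=a_iz_i^T(G_i+\lambda)^{-2}z_i/(1+a_iq_i)$, so $|\lambda||\tau_i-\tau|\lesssim1$. Consequently
\[
|\Delta_i|\lesssim\frac{1+|z_i^TY_iz_i-\tr Y_i|}{|z_i^TY_iz_i|},\qquad
\sqrt{a_ia_j}\,|\tau P_{ij}|\lesssim\frac N{|z_i^TY_iz_i|}\cdot\frac{|z_i^TY_{ij}z_j|}{|z_j^TY_{ij}z_j|}.
\]
Let $\chi=\chi(\lambda)$ be the indicator of $N\ge100$; this event implies $N_J\ge100$. By \eqref{moments} and H\"older's inequality,
\begin{equation}\label{entries}
\EE\big[\chi N|\Delta_i|^2\big]\lesssim1,\qquad\EE\big[\chi Na_ia_j|\tau P_{ij}|^2\big]\lesssim1.
\end{equation}
In terms of the unit vector $v=A^{-1/2}u$,
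\[
\Phi=\sum_iv_i^2\,\frac{a_i\tau}{1+a_i\tau}\,\Delta_i+2\sum_{i<j}v_iv_j\sqrt{a_ia_j}\,\tau P_{ij}.
\]
Changing the sign of $z_i$ preserves $G$ and changes the sign of exactly those off-diagonal entries of $P$ which have $i$ as an index. So the variables $\chi\sqrt N\tau P_{ij}$, $i<j$, are orthogonal in $L^2$, and \eqref{entries} yields
\begin{equation}\label{Phi}
\EE\big[\chi N|\Phi|^2\big]\lesssim1.
\end{equation}

\medskip\noindent\emph{Step 2: the random point $\hat\lambda$.}
On the disc $|\lambda-\hat\lambda|\le\theta^6|\hat\lambda|/2$ we have $\im\lambda\ge\theta^7|\lambda|$ and
\[
N(\lambda)\ge N(\hat\lambda)/2\asymp|\hat\lambda/t|\asymp|\lambda/t|\gtrsim D_0 .
\]
In particular $\chi=1$ there. By the mean value property, whenever $\hat\lambda$ exists,
\[
|\Phi(\hat\lambda)|\lesssim\int\chi\sqrt N\,|\Phi|\;|t|^{1/2}|\lambda|^{-5/2},
\]
where the area integral is over the deterministic set $\{\im\lambda\ge\theta^7|\lambda|,\ |\lambda|\ge\theta^5|t|D_0/2\}$. By \eqref{Phi}, the right side has expectation $\lesssim D_0^{-1/2}$. It remains to show that $\hat\lambda$ fails to exist with probability $\lesssim D_0^{-1/2}$.

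\medskip\noindent\emph{Step 3: where to look for a solution.}
Define
\[
\ell(s)=s\Big(n-\sum_i\frac{a_i}{a_i+s}\Big)=s\Big(\sum_i\frac s{a_i+s}-m\Big),\qquad
\beta(s)=n-\sum_i\frac{a_i^2}{|a_i+s|^2}.
\]
Then $\im\ell(s)=\beta(s)\im s$. By the Cauchy--Schwarz inequality and the identity
\[
\ell(s)-\ell(s')=(s-s')\Big(n-\sum_i\frac{a_i^2}{(a_i+s)(a_i+s')}\Big),
\]
the function $\ell$ is injective on $\{\beta>0\}$.

Put $D=\sum_i|t|/(a_i+|t|)$. As $|t|\ge R-1$, \eqref{Rm} gives $D\ge D_0\ge m/2$. The function $x\mapsto|1+xt|$ is convex and equals $1$ at $0$. Since $1/a_i\ge1$, it follows that $|1+t/a_i|\ge R+\theta|t|/a_i$. Hence
\[
\frac{a_i^2}{|a_i+t|^2}\le\frac1{R^2}\Big(1-\frac{\theta|t|}{Ra_i+\theta|t|}\Big),
\qquad\text{so}\qquad\beta(t)\ge\frac{\theta D}{R^3}\ge\theta^3D.
\]
Thus $\im\ell(t)\ge4\varrho$, where $\varrho=\theta^4|t|D/4$, and $|\ell(t)|\le4|t|D/\theta$. Let $U_1,U_2$ be the closed discs about $\ell(t)$ of radii $\varrho,2\varrho$. Then $U_2\subset\mathcal C$, and $2\varrho\le|\lambda|\lesssim|t|D$ on $U_2$.

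\medskip\noindent\emph{Step 4: $N$ is large on $U_2$.}
Let $s=|t|/\theta$, $N_*=2\varrho/s=\theta^5D/2$, and $D_s=\sum_is/(a_i+s)\ge D$. Since $|t|\ge\mu/(R+1)\ge\mu\sqrt\theta/2$, we have $s\ge2\mu$. This gives $D_s\ge2dm/(d+m)$, so $m\le(1-\theta/2)D_s$.

In this step all quantities are evaluated at the real point $\lambda=2\varrho$. We have
\[
m+N=\sum_i\frac1{1+a_iq_i}\ge\sum_i\frac s{a_i+s}\big(1-(sq_i-1)_+\big).
\]
If $N<N_*-1$, then every $N_i$ is at most $N_*\le\theta D_s/4$, and so
\[
\sum_i\frac s{a_i+s}(sq_i-1)_+\mathbf 1_{\{N_i\le N_*\}}\ge\frac\theta4D_s .
\]
Given $G_i$ with $N_i\le N_*$, the variable $sq_i$ has mean $N_i/N_*\le1$ and variance at most $2/N_*$. The left side thus has mean at most $D_s\sqrt{2/N_*}$. By Markov's inequality, the event $\mathcal G=\{N(2\varrho)\ge N_*-1\}$ fails with probability $\lesssim D^{-1/2}$.

\medskip\noindent\emph{Step 5: existence of a solution.}
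On $\mathcal G$, for all $\lambda\in U_2$, we have $N\gtrsim D$, $\chi=1$ and $|\tau|\gtrsim1/|t|$. Summing the first identity of \eqref{schur} over $i$ gives
\[
\ell(1/\tau(\lambda))-\lambda=-\frac1\tau\sum_i\frac{\Delta_i}{1+a_i\tau}.
\]
By \eqref{entries}, for each $\lambda\in U_2$,
\[
\EE\big[\mathbf 1_{\mathcal G}\,|\ell(1/\tau(\lambda))-\lambda|\big]\lesssim|t|D\cdot D^{-1/2}\lesssim\varrho D^{-1/2}.
\]
The maximum modulus of a holomorphic function on $U_1$ is at most four times its mean modulus on $U_2$. So, outside an event of probability $\lesssim D^{-1/2}$, we have $|\ell(1/\tau(\lambda))-\lambda|<\varrho$ on $U_1$. Rouch\'e's theorem then gives $\lambda\in U_1$ such that $t'=1/\tau(\lambda)$ satisfies $\ell(t')=\ell(t)$. Both $t'$ and $\ell(t')$ lie in the upper half-plane, so $\beta(t')>0$. Injectivity gives $t'=t$, as required.
\end{proof}

We now show that $\limsup\Err\le\sech\Lambda_0$. This is trivial for $\Lambda_0=0$. The case $\Lambda_0=\infty$ follows from the finite case, because we may enlarge $\kappa$, and hence the class, until $\Lambda$ equals any given constant. So let $0<\Lambda_0<\infty$; then both conclusions of \eqref{regime} hold. Fix $0<\eps<1/20$. By \eqref{regime} and \eqref{Rm}, we may assume that $1/\kappa\le\eps(R-1)$.

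\medskip\noindent\emph{The filter.}
The Schwarz--Christoffel integral
\[
\phi(w)=\int_0^w\frac{ds}{\sqrt{s(1-s)(s+\mu)}}
\]
maps the upper half-plane onto a rectangle, sending $0,1,\infty,-\mu$ to $0,H',H'+iH,iH$. Here $H'\ge\pi/R$, and by \eqref{gauss},
\[
H=2\int_0^{\pi/2}\frac{d\psi}{\sqrt{1+\mu\sin^2\psi}}=\frac\pi{M(1,R)}\ge\frac\pi R,
\qquad\text{so}\qquad\Lambda=\frac{2\log m}{H\sqrt{\kappa\mu}} .
\]
Let $L$ be the largest integer multiple of $\pi/H'$ with $LH\le(1-6\eps)\log m$. The function $f=\cos(L\phi)$ is real on $(-\mu,\infty)$, so it extends by reflection to $\CC\setminus(-\infty,-\mu]$. It satisfies $|f|\le1$ on $[0,1]$. Moreover $f(-1/\kappa)=\cosh(L|\phi(-1/\kappa)|)$, and
\begin{equation}\label{gain}
L|\phi(-1/\kappa)|\ge\Big(\frac{(1-6\eps)\log m}H-R\Big)\frac2{\sqrt{(\kappa+1)\mu}}\longrightarrow(1-6\eps)\Lambda_0 ,
\end{equation}
since $R^2/(\kappa\mu)=d/(\kappa m)\to0$.

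Inversion in the circle $|1-\zeta|=R$ exchanges $0$ with $-\mu$ and $1$ with $\infty$. Under $\phi$ it therefore becomes reflection in the horizontal midline of the rectangle, so $\im\phi=H/2$ on the upper half of this circle. For $\zeta$ on the circle, $|\zeta+\mu|=R|\zeta|$ and $R-1\le|\zeta|\le2R$. Hence
\[
|w(1-w)(w+\mu)|^{-1/2}\le\frac3{R|\zeta|}\qquad\text{for }|w-\zeta|\le2\eps|\zeta| .
\]
On this disc $\im\phi$, extended evenly across the real axis, is thus at most $H/2+6\eps/R\le(\frac12+2\eps)H$. We conclude that
\begin{equation}\label{growth}
|f(w)|\le m^{1/2-\eps}\qquad\text{whenever }|1-\zeta|=R,\ \ |w-\zeta|\le2\eps|\zeta|.
\end{equation}

\medskip\noindent\emph{The contour.}
For $\zeta=1-Re^{i\psi}$, $|\psi|\le\pi$, let $w=1-(R+\eps|\zeta|)e^{i\psi}$. These points trace a Jordan curve $\Gamma$ around $[0,1]$, with $|w-\zeta|=\eps|\zeta|$ and $|dw|\le2R\,d\psi$. It meets the real axis at $w_0=(1+\eps)(1-R)$ and $w_1=(1+\eps)(1+R)$. Lemma \ref{lem} does not apply near these two points, so we damp the filter there with
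\[
g(w)=\Big(1-\frac w{w_1}\Big)\frac{1-w/w_0}{(1-w/(2w_0))^2}.
\]
We have $g(0)=1$ and $0\le g\le1$ on $[0,1]$. The distance from $\zeta$ to $2(1-R)$ is at least $\max\{R-1,|\zeta|-2(R-1)\}\ge|\zeta|/3$. So $|w-2w_0|\ge|\zeta|/6$, and $|g|\le C$ on $\Gamma$.

Let $p$ be a large integer depending only on $\eps$, put $\theta=m^{-1/p}$, and define
\[
T(w)=\frac{f(w-1/\kappa)}{f(-1/\kappa)}\,g(w)^p .
\]
This function is holomorphic on and inside $\Gamma$, because $-\mu+1/\kappa$ and $2w_0$ lie to the left of $w_0$. Also $T(0)=1$, and \eqref{growth} gives $|T|\le m^{1/2-\eps}|g|^p$ on $\Gamma$. The residue theorem yields
\begin{equation}\label{cauchy}
\Omega:=A^{-1}(I-T(A))=\frac1{2\pi i}\oint_\Gamma\frac{T(w)}w(A-w)^{-1}dw .
\end{equation}
Let $\Gamma'=\{w\in\Gamma:|\im w|\ge\theta|w|\}$. By \eqref{regime}, for large $m$ Lemma \ref{lem} applies to $t=-w$ for every $w\in\Gamma'$. Our estimator of $A^{-1}$ is
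\[
\hat\Omega=\re\Big[\frac1{2\pi i}\int_{\Gamma'}\frac{T(w)}w\,Q_{-w}\,dw\Big].
\]

Suppose that $u^TA^{-1}u=1$. Since $|\zeta|^2=(R-1)^2+4R\sin^2(\psi/2)$, \eqref{Rm} gives
\[
\int_\Gamma D_0(-w)^{-1/2}\frac{|dw|}{|w|}\le\frac{CR^{3/2}}{\sqrt d}\int_0^\pi\frac{d\psi}{(R-1+\psi)^{3/2}}\le\frac{CR^{3/2}}{\sqrt m}.
\]
So $\Gamma'$ contributes at most $C^{p+1}R^{3/2}m^{C/p-\eps}$ to $\EE|u^T(\hat\Omega-\Omega)u|$. As $R=m^{o(1)}$, this is $o(1)$ once $p$ is large enough.

On $\Gamma\setminus\Gamma'$ we have $R|\sin\psi|\le2\theta|\zeta|$, so this set lies in two arcs about $w_0,w_1$, of lengths at most $C\theta|w_0|$ and $C\theta|w_1|$. There $|g|\le C\theta$. Also $\re w<0$ or $\re w\ge3/2$, so $|u^T(A-w)^{-1}u|\le2$. The omitted part of \eqref{cauchy} therefore contributes at most $Cm^{1/2}(C\theta)^p=o(1)$. We have shown that, uniformly in $u$ and in $\kappa^{-1}I\preceq A\preceq I$,
\begin{equation}\label{noise}
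\EE\,|u^T(\hat\Omega-\Omega)u|=o(1)\cdot u^TA^{-1}u .
\end{equation}

Fix $\eta_1$ with $\sech((1-6\eps)\Lambda_0)<\eta_1<1$. By \eqref{gain}, $|T|\le\sech((1-6\eps)\Lambda_0)+o(1)$ on $[1/\kappa,1]$. Apply \eqref{noise} to the two vectors of an $A^{-1}$-orthonormal basis of $E$, and to their sum. With probability $1-o(1)$, uniformly in $A$, we obtain
\begin{equation}\label{sandwich}
(1-\eta_1)\,u^TA^{-1}u\le u^T\hat\Omega u\le(1+\eta_1)\,u^TA^{-1}u\qquad\text{for all }u\in E.
\end{equation}

\medskip\noindent\emph{Passing to the correlation.}
For a positive definite $2\times2$ matrix $S$, let $z(S)=\artanh(S_{12}/\sqrt{S_{11}S_{22}})$. We need a form of Wielandt's inequality: for $c_1,c_2>0$,
\[
c_1S\preceq S'\preceq c_2S\quad\Longrightarrow\quad|z(S')-z(S)|\le\tfrac12\log(c_2/c_1).
\]
To prove it, consider the path $S_x=S^{1/2}(S^{-1/2}S'S^{-1/2})^xS^{1/2}$, $0\le x\le1$. Along it, $(\log c_1)S_x\preceq\dot S_x\preceq(\log c_2)S_x$. With $v_\pm=((S_x)_{11}^{-1/2},\pm(S_x)_{22}^{-1/2})^T$, differentiation gives
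\[
\frac d{dx}z(S_x)=\frac12\Big(\frac{v_+^T\dot S_xv_+}{v_+^TS_xv_+}-\frac{v_-^T\dot S_xv_-}{v_-^TS_xv_-}\Big),
\]
and the inequality follows by integration.

Let $\hat z$ be minus the value of $z$ at the $E$-block of $\hat\Omega$, or $0$ if that block is not positive definite. On the event \eqref{sandwich},
\[
\rho(A)\in\big[\tanh(\hat z-\artanh\eta_1),\ \tanh(\hat z+\artanh\eta_1)\big].
\]
This interval has length at most $2\eta_1$. Its midpoint is thus an estimator with expected error at most $\eta_1+o(1)$. Letting $\eps\to0$ and $\eta_1\to\sech\Lambda_0$ completes the proof of Theorem \ref{thm:main}. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
In cases (i)--(iii), choose $n$ according to the stated formula, with an arbitrary $\Lambda'>0$ in place of $\Lambda_\eps$. Then $d-n\to\infty$ and $\Lambda\to\Lambda'$. In (i) this uses $M(\sqrt n,\sqrt d)\sim\pi\sqrt d/\log(d/n)$, and in (iii) it uses $n\sim d$ and $\log(d-n)\sim\log(d/\kappa)$. Since $\Err$ is nonincreasing in $n$, it remains to let $\Lambda'$ approach $\Lambda_\eps$ from both sides.

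In case (iv), $d-n\to\infty$ forces $\Lambda\to0$, so $n^*\ge d-O(1)$. For $n\ge d$, the empirical conditional correlation is distributed as the uncentered empirical correlation of $n-d+2$ Gaussian pairs with correlation $\rho(A)$ \cite{Fi}. Its error tends to zero uniformly as $n-d\to\infty$, so $n^*\le d+O(1)$.
\end{proof}

\begin{remark}
The matrices in \cite{El} are orthogonal projections. For $n\le d-2k$, the value $1/(k+1)$ in Theorem \ref{thm:rank} holds for this smaller class too. Let $A$ be the projection whose kernel is a uniformly random $k$-dimensional subspace of $E^\perp$. The last $d-k$ columns of $X$ are independent of the first $k$, have a rotation invariant law, and have a nondegenerate Wishart Gram matrix. So the mixed law of $X$ has a density. A rotation by a small angle in each of the planes $(e_i,e_{k+i})$, $i\le j$, therefore changes it arbitrarily little in total variation. It changes $\rank C_E(A)$ to $k-j$ almost surely.
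\end{remark}

\begin{remark}
The same constant governs the diagonal entries of $A^{-1}$. Let $\Lambda\to\Lambda_0\in(0,\infty)$ and fix $u\ne0$. By Section \ref{sec:upper}, $u^TA^{-1}u$ can be estimated to any relative error above $\sech\Lambda_0$, with probability tending to one. For any relative error below $\sech\Lambda_0$, the worst-case probability of success is at most $1/2+o(1)$. Indeed, after a rotation and scaling $u=u_+$, and the two priors of Section \ref{sec:lower} give the values $1+h_+(0)$ and $1+h_-(0)$.
\end{remark}

\begin{remark}
The error term in Theorem \ref{thm:main} is additive, so the theorem gives no rate of decay when $\Lambda\to\infty$. It also does not give the limiting error when $d-n$ is bounded and $\kappa$ is of order $d$.
\end{remark}

\end{document}
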